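# The Complexity of Asynchronous Simulations Between Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of Cousot's asynchronous simulations for hybrid transition systems given by nonblocking timed automata. The duration of a mode is at least one, is fixed on entry, and counts down in the state. Deciding whether a simulation exists within a given relation between locations is $\mathsf{EXP}^{\mathsf{NP}}$-complete. It is $\mathsf{P}^{\mathsf{NEXP}}$-complete when guards do not compare clocks with each other. Bounding the concrete durations, the abstract ones, or both makes it complete for $\mathsf{NEXP}$, $\mathsf{coNEXP}$, or $\mathsf{EXP}$. These results hold in dense and in integer time. Hence timelines cannot be made well-nested in polynomial time unless $\mathsf{NEXP}=\mathsf{coNEXP}$, and no exponential-time discretization into finite systems is exact unless $\mathsf{EXP}=\mathsf{NEXP}$. We also construct automata for which every simulation uses a doubly exponential duration.

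## 1 Introduction

A simulation [12] reduces a comparison of executions to a comparison of single steps. Cousot [4] extends this method to hybrid systems, whose steps are flows over time intervals. His simulations are *asynchronous*: the concrete and abstract systems need not change mode at the same times. He proves that they are sound, that they compose on well-nested timelines, and that under further hypotheses they discretize to Milner simulations [4, Theorems 4, 5, 7].

We ask how far these results can be taken. Can arbitrary timelines be reduced to well-nested ones? Can discretization be turned into an exact finite test? Is there always a short proof that a simulation exists? We address the three questions by finding the exact complexity of asynchronous simulation for timed automata [2].

The difficulty comes from a particular feature of [4]: a transition fixes the time at which the next mode will end. One system can thus announce a distant deadline, and the other then takes many steps knowing that deadline. A deadline can encode exponentially many bits. When timelines are not nested, the two systems can take turns announcing deadlines, and each turn is worth a query to an $\mathsf{NP}$ oracle. With diagonal constraints (comparisons between clocks), exponentially many turns can be put to use. Without them, we show that polynomially many rounds of queries suffice.

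Ordinary timed simulation is $\mathsf{EXP}$-complete [17,10]. We know of no earlier complexity bound for asynchronous simulation. The closest result is that of Quaas, Shirmohammadi, and Worrell [14]. They prove it $\mathsf{NEXP}$-hard to decide whether there is a time at which all runs of a timed automaton are in given locations. Dépernet and Lefaucheux [5] prove $\mathsf{coNEXP}$-completeness for the comparison of sets of execution times. Both concern a single unbounded duration, and our $\mathsf{NEXP}$ and $\mathsf{coNEXP}$ lower bounds are adaptations of that phenomenon. The main new results are the two bounds above these classes and the algorithms that match them. Related questions arise for finite graphs with exact durations, where model checking can be $\mathsf{P}^{\mathsf{NP}}$-complete [9], for countdown games with a freely chosen initial value [7], and for timed games whose actions are scheduled in advance [11].

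Section 2 recalls asynchronous simulations. Section 3 defines the decision problem and states the main theorem. Sections 4 and 5 give the lower and upper bounds. Section 6 draws the consequences for [4], and section 7 concludes. Proofs are in the appendix.

## 2 Hybrid transition systems and asynchronous simulations

**Configurations.** A configuration $c=\langle f,[\mathsf b(c),\mathsf e(c)[\rangle$ is a flow $f$ from times to states, with an interval of length at least $\zeta>0$. We write $c(t)$ for $f(t)$, and $c\cdot c'$ for the concatenation of consecutive configurations. Two configurations *overlap* if their intervals meet.

**Transition systems.** In a hybrid transition system $\langle\mathsf C,\mathsf C^0,\tau\rangle$, the initial configurations $\mathsf C^0$ begin at time $0$, and $\langle c,c'\rangle\in\tau$ implies $\mathsf e(c)=\mathsf b(c')$. We consider only *nonblocking* systems, in which $\mathsf C^0\neq\emptyset$ and every configuration has a successor. Bars denote the abstract system.

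**Simulations.** Let $r(t)$ relate concrete and abstract states at time $t$. Define

$$\gamma(r)\triangleq\{\langle c,\bar c\rangle\in\mathsf C\times\bar{\mathsf C}\mid c,\bar c\text{ overlap and }\langle c(t),\bar c(t)\rangle\in r(t)\text{ on the overlap}\}.\tag{1}$$

We call $r$ a *simulation* if, whenever $\langle c,\bar c\rangle\in\gamma(r)$ and $\langle c,c'\rangle\in\tau$, there is $\bar c'$ with $\langle\bar c,\bar c'\rangle\in\bar\tau$ and

$$\forall t\in[\min(\mathsf e(c),\mathsf e(\bar c)),\min(\mathsf e(c'),\mathsf e(\bar c'))[\;.\;\langle(c\cdot c')(t),(\bar c\cdot\bar c')(t)\rangle\in r(t),\tag{2}$$

and if moreover

$$\forall c\in\mathsf C^0\,.\,\exists\bar c\in\bar{\mathsf C}^0\,.\,\langle c,\bar c\rangle\in\gamma(r).\tag{3}$$

Condition (2) is the fixpoint form [4, (61)] of the definition [4, (51)], for the relation $\gamma(r)$, with time slices compared pointwise. Condition (3) is the initialization hypothesis [4, (56)].

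**Well-nested timelines.** Two systems are *well-nested* if the interval of a concrete configuration is contained in that of every abstract configuration it overlaps [4, (59)].

## 3 The simulation problem for timed automata

### 3.1 Timed automata as hybrid transition systems

A timed automaton has finitely many locations, one of them initial, and finitely many clocks, initially $0$. An edge between two locations has a guard and a set of clocks to reset. A guard is a conjunction of constraints $x\bowtie k$ and *diagonal constraints* $x-y\bowtie k$, with $k\in\mathbb N$ in binary and ${\bowtie}\in\{<,\leqslant,=,\geqslant,>\}$.

Durations range over $\mathbb T=\mathbb R_{\geqslant0}$ or $\mathbb T=\mathbb N$. The latter is the sampling hypothesis [4, (63)] with step $1$. We take $\zeta=1$. A duration $d\in\mathbb T$ is *admissible* at location $\ell$ and valuation $v$ if $d\geqslant1$ and $v+d$ enables an edge leaving $\ell$. Entering $\langle\ell,v\rangle$ at time $b$ with an admissible $d$ yields the configuration

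$$\langle\,\boldsymbol\lambda t\bullet\langle\ell,\;v+t-b,\;b+d-t\rangle,\;[b,b+d[\,\rangle.\tag{4}$$

Its successors are obtained by taking an edge enabled at $v+d$ and choosing a new admissible duration. Initial configurations enter the initial location at time $0$, and $\mathsf C$ consists of the configurations reachable from them.

The third component of the state is the *residual time* $z$, a future clock in the sense of [1]. It makes the end of a mode a condition on the flow, as for the draining tank of [4, Example 3]. Without it, a relation between states could not see when a configuration ends, and equality of states would not in general be a simulation of an automaton by itself.

An automaton is *bounded* if the durations of its configurations are bounded.

**The problem.** The input consists of two nonblocking timed automata and a relation $\rho$ between their locations. The question is whether there is a simulation $r$ *within* $\rho$, that is, one relating only states whose locations are in $\rho$. Nonblocking, boundedness, and well-nesting are treated as promises on the input.

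### 3.2 The simulation game

Players Con and Abs build a concrete and an abstract trajectory. The player whose current configuration ends first chooses a successor of it. At time $0$, and whenever both configurations end together, Con chooses first and then Abs. Con wins if two overlapping configurations ever have locations outside $\rho$. Otherwise Abs wins.

**Lemma 1.** *There is a simulation within $\rho$ if and only if Abs has a winning strategy.*

*Example 1 (Reading a deadline).* Let $\mathbb T=\mathbb N$. The concrete automaton waits in one location for any duration $D\geqslant3$ and is then done. The abstract one waits for one unit and optionally for a second. It then waits in one or more modes of duration $2$ and is done. Let $\rho$ relate waiting to waiting and done to done.

Abs wins by choosing according to the parity of $D$, which ordinary timed simulation would not reveal in time. The winning positions depend on the parity of $z$ however large $z$ is, so clock regions do not describe them. □

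### 3.3 Complexity

Here $\mathsf{EXP}$ is deterministic time $2^{\mathrm{poly}}$, and an $\mathsf{EXP}^{\mathsf{NP}}$ machine may ask exponentially long queries. Recall that $\mathsf{NEXP}\cup\mathsf{coNEXP}\subseteq\mathsf P^{\mathsf{NEXP}}\subseteq\mathsf{EXP}^{\mathsf{NP}}$.

**Theorem 1.** *For either time domain, the simulation problem is complete for the following classes under polynomial-time many-one reductions.*

| Automata | Diagonal-free | Diagonals allowed |
|---|---|---|
| both bounded | $\mathsf{EXP}$ | $\mathsf{EXP}$ |
| concrete bounded | $\mathsf{NEXP}$ | $\mathsf{NEXP}$ |
| abstract bounded | $\mathsf{coNEXP}$ | $\mathsf{coNEXP}$ |
| unrestricted | $\mathsf P^{\mathsf{NEXP}}$ | $\mathsf{EXP}^{\mathsf{NP}}$ |

*For well-nested automata the problem is in $\mathsf{NEXP}$. When $\mathbb T=\mathbb N$, it is $\mathsf{NEXP}$-hard for well-nested diagonal-free automata.*

## 4 Lower bounds

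### 4.1 A duel on a succinct formula

A *succinct formula* $\varphi$ is a set of clauses, each with at most three literals over $\xi_0,\dots,\xi_{2^m-1}$, given by a circuit that recognizes its clauses. If $\varphi$ is satisfiable, let $\beta^*$ be its lexicographically greatest satisfying assignment, with $\xi_0$ most significant. The next lemma is Krentel's argument [8] at exponential scale.

**Lemma 2.** *Fix a language in $\mathsf{EXP}^{\mathsf{NP}}$. From a word one can compute, in polynomial time, a satisfiable succinct formula and an index $J$ such that the word is in the language if and only if $\beta^*(J)=1$. For a language in $\mathsf P^{\mathsf{NEXP}}$ one can take $J$ polynomially bounded. For a language in $\mathsf{NEXP}$ one can take $J=0$.*

The *duel at $j$* is played by a writer and a reader. The writer chooses an assignment $\beta$. The reader must answer with a *challenge* $\langle h,\kappa\rangle$, where $\kappa$ is a clause false under $\beta$ and

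$$(h\leqslant j\text{ and }\kappa\text{ is the unit clause }\xi_h)\quad\text{or}\quad(h=j\text{ and }\kappa\in\varphi).\tag{5}$$

A reader with no challenge loses. If $h=j$ the reader wins. If $h<j$ the duel continues at $h$ with the roles exchanged.

**Lemma 3.** *The writer wins the duel at $j$ if $\beta^*(j)=1$, and the reader wins it otherwise.*

We encode assignments by integers, following Stockmeyer and Meyer [16]; see [14] for timed automata. Let $p_0,p_1,\dots$ be the primes, and put

$$\beta_n(i)=1\iff p_i\text{ divides }n.\tag{6}$$

Every assignment is $\beta_n$ for arbitrarily large $n$. For $i<2^m$, the prime $p_i$ has $O(m)$ bits.

### 4.2 Storing bits in clocks

Each automaton has a clock $u$, reset on every edge, whose guards set the durations. A *unit location* has duration exactly $1$.

**Scratch bits.** Consider a cyclic list of $\Lambda$ instructions. Each assigns to its own bit either a guessed value or a Boolean function of two bits. Instruction $k$ is a unit location, whose outgoing edge resets a clock $x_k$ exactly when the assigned value is $1$. If it was last executed $i$ time units ago, its bit is $1$ when $x_k=i$ and $0$ when $x_k>i$. The location determines $i$.

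Now take a machine with polynomially many state bits, whose first and next states are computed by circuits. It can be run without diagonal constraints at one step per $\Lambda$ time units, for a polynomial $\Lambda$. The last instructions of a step assign the state bits, and the first step has its own list of the same length.

**Persistent bits.** Two indices $j,h\leqslant J$ must survive long delays. If $J$ is polynomially bounded, they are kept in the location. Otherwise each of their bits uses two clocks, with $x-y=0$ for $0$ and $x-y>0$ for $1$. Resetting both clocks writes $0$, and resetting only $y$ writes $1$. This is our only use of diagonal constraints.

**The counter.** The reader runs the following machine. Its first step guesses $\langle h,\kappa\rangle$ and three numbers of $O(m)$ bits, each at least $2$. It stores $h$ persistently.

The machine also runs, at one move per step, a deterministic polynomial-space test. This test checks (5) and checks that the guessed numbers are the primes of the variables of $\kappa$. Let $K=2^{\mathrm{poly}}$ exceed its running time. After step $n$, the state holds $\min(n,K)$ and the residues of $n$ modulo the three numbers.

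The counter is *ready* if $n\geqslant K$, the test has succeeded, and the residues make every literal of $\kappa$ false. So it can be ready after step $n$ with index $h$ exactly when $n\geqslant K$ and some $\langle h,\kappa\rangle$ is a challenge to $\beta_n$ at $j$.

### 4.3 Playing the duel with timed automata

Concrete locations have a colour among *sleep*, *pre*, *mark*, $0$, $1$, and *other*. The first three colours belong to the locations of the same names. We define $\rho$ by the colours that each abstract location *allows*. It allows all colours unless stated otherwise. Both automata first spend one unit setting $j:=J$, and then start a round in opposite roles.

1. The writer enters *sleep*, of any duration $D\geqslant K\Lambda+1$.
2. The reader runs the counter, possibly forever. At the end of a step in which the counter is ready, it may enter *align*, of any duration in $[1,\Lambda+1[$. The abstract counter and *align* locations allow only the colour *sleep*.
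3. After *sleep* or *align*, an automaton goes through *pre*, of duration $2$, and then *mark*, of duration $1$. The abstract *pre* allows only the colour *pre*.
4. From *sleep*, the abstract automaton may instead enter *accuse*, of any duration in $]1,3[$. It then enters a unit location allowing every colour except *mark*, and then *top*.
5. After *mark*, the concrete automaton displays the bits of $j$ and then of $h$, in unit locations coloured $0$ or $1$. If it is the writer, it guesses and stores $h$ as it does so. For each displayed bit, the abstract automaton chooses a unit location allowing only $0$ or only $1$. It goes next to *top* if that bit disagrees with its own $j$ or, when it is the reader, with its own $h$. When it is the writer, it stores the displayed $h$.
6. Both automata take the same fixed time to test whether $h<j$. If so, they set $j:=h$ and start a new round with the roles exchanged. If not, the concrete automaton goes to *idle*. The abstract one goes to *top* if it was the reader and to *bot* if it was the writer.

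The unit locations *idle*, *top*, and *bot* loop forever, and *bot* allows no colour. Both automata are nonblocking and can be built in polynomial time.

Step 4 is needed because the concrete automaton can run ahead, even into later rounds, while the abstract one sleeps. Step 5 uses the defender's-choice technique, for which see [7].

**Lemma 4.** *Abs wins the simulation game if and only if the role it has in the first round wins the duel at $J$.*

The remaining lower bound does not need long durations.

**Lemma 5.** *The simulation problem is $\mathsf{EXP}$-hard for diagonal-free automata with unit locations only.*

## 5 Upper bounds

### 5.1 Nodes and classes

A *node* $\langle\pi,w,z\rangle$ of the game consists of the player $\pi$ whose mode has just ended, the locations and clock values $w$ of both automata, and the opponent's residual time $z$. We give each automaton a dummy location with an edge to its initial location, and start at a node with $\pi=\mathrm{Con}$ and $z=0$.

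Player $\pi$ chooses an enabled edge, leading to $w'$, and an admissible duration $d$. If $z>0$ and the locations of $w'$ are outside $\rho$, the play goes to $\bot$ and Abs loses. Otherwise, writing $\bar\pi$ for the opponent, the next node is

$$\begin{array}{ll}\langle\pi,\,w'+d,\,z-d\rangle&\text{if }d<z\quad\text{(a \emph{stay})},\\ \langle\mathrm{Con},\,w'+z,\,0\rangle&\text{if }d=z,\\ \langle\bar\pi,\,w'+z,\,d-z\rangle&\text{if }d>z.\end{array}\tag{7}$$

A player with no move loses. This never happens in a play from the initial node.

Let $M\geqslant1$ bound the constants of the input. A *retiming* is an increasing bijection $\theta$ of $\mathbb R$ with $\theta(0)=0$ and $\theta(t+1)=\theta(t)+1$. Two nodes with valuations $v,v_2$ and residual times $z,z_2$ are *equivalent* if:

- they have the same player and locations;
- they satisfy the same constraints with constants at most $M$, diagonal ones being counted only if the input has some;
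- some retiming maps $z$ to $z_2$, and maps $-v(x)$ to $-v_2(x)$ whenever $v(x)\leqslant M$.

This is region equivalence [2], except that $\lfloor z\rfloor$ is kept exactly. A class is a pair $\langle q,n\rangle$, where $n=\lfloor z\rfloor$ and $q$ is the class of the triple $\langle\pi,w,z-n\rangle$. Thus $q$ ranges over a set $Q$ of exponential size. A class is *large* if $n>M$, and *small* otherwise.

**Lemma 6.** *Equivalent nodes have moves of the same kinds to the same classes. Moreover:*

*(a) There are relations $q\xrightarrow{k}q'$, for $k\geqslant1$, such that the stays from $\langle q,n\rangle$ lead exactly to the classes $\langle q',n-k\rangle$ with $q\xrightarrow{k}q'$ and positive residual time. These relations coincide for all $k\geqslant M+2$.*

*(b) The results of the other moves from a large class $\langle q,n\rangle$ do not depend on $n$.*

*(c) If a move with $d>z$ reaches a large node $\langle\bar\pi,w'',z''\rangle$, the same player can reach $\langle\bar\pi,w'',z'''\rangle$ for every $z'''\geqslant M+1$ in $\mathbb T$.*

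### 5.2 Gates

By (c), a player who sets a distant deadline may choose it freely. We represent this choice by a *gate*, which is a class of pairs $\langle\bar\pi,w''\rangle$. Its *options* are the large classes of nodes $\langle\bar\pi,w'',z''\rangle$. It is an *Abs-gate* if Abs sets the deadline, and a *Con-gate* otherwise. A move as in (c) is now regarded as a move to the gate.

Let $V$ consist of $\bot$, the small classes, and the gates. For an option $o$, let $\mathrm{Exit}(o)\subseteq V$ be the set of vertices reached from $o$ by zero or more stays through large classes and then one move into $V$. For $U\subseteq V$, let $F(U)$ consist of:

- the small classes of Con with all successors in $U$;
- the small classes of Abs with some successor in $U$;
- the Abs-gates having an option $o$ with $\mathrm{Exit}(o)\subseteq U$;
- the Con-gates all of whose options $o$ satisfy $\mathrm{Exit}(o)\cap U\neq\emptyset$.

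Let $W$ be the greatest fixpoint of $F$.

**Lemma 7.** *Abs wins if and only if the initial class is in $W$. One can compute in exponential time a Boolean matrix $B$, of dimension $N>M$ and with indices including $Q$ and $V$, such that*

$$\mathrm{Exit}(\langle q,n\rangle)=\{s\in V\mid B^n[q,s]=1\}\qquad(n>M).\tag{8}$$

So the existence of a suitable option is an $\mathsf{NP}$ question about $B$. This gives every upper bound of Theorem 1 except one.

**Lemma 8.** *The simulation problem is in $\mathsf{EXP}^{\mathsf{NP}}$. It is in $\mathsf{NEXP}$ if the concrete automaton is bounded, in $\mathsf{coNEXP}$ if the abstract one is, and in $\mathsf{EXP}$ if both are.*

### 5.3 Diagonal-free automata

Without diagonal constraints, the abstract automaton retains only its location after a long mode. Furthermore, if Abs can win by waiting arbitrarily long in some location, this remains true after any move of Con. The set of such locations can therefore grow only polynomially often along a play. We use this to organize the oracle queries in polynomially many rounds.

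**Lemma 9.** *For diagonal-free automata the simulation problem is in $\mathsf P^{\mathsf{NEXP}}$.*

## 6 Limits of well-nesting, discretization, and proof rules

The composition theorem of [4] assumes well-nested timelines. Its discretization theorem goes in one direction, from hybrid simulations to simulations between discrete systems that may be infinite. Its proof rule [4, (62)] asks the user to supply $r$. Theorem 1 limits how much each of these can be improved.

**Corollary 1.** *(a) If a polynomial-time transformation turns every diagonal-free instance into a well-nested one with the same answer, then $\mathsf{NEXP}=\mathsf{coNEXP}$.*

*(b) Suppose an exponential-time algorithm turns instances into pairs of explicit finite transition systems, so that Milner simulation holds exactly for the positive instances. Then $\mathsf{EXP}=\mathsf{NEXP}$. This holds even if the algorithm handles only well-nested diagonal-free instances over $\mathbb N$.*

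*(c) If a sound and complete proof system for the simulation problem has proofs of exponential size, checkable in exponential time, then $\mathsf{NEXP}=\mathsf{EXP}^{\mathsf{NP}}$. Such a system does exist for well-nested instances.*

The last result needs no complexity assumption. It shows how long the modes in a simulation may have to be.

**Theorem 2.** *For each $m$ there is a positive instance of size polynomial in $m$, diagonal-free and well-nested over $\mathbb N$, such that for every simulation $r$ within $\rho$, the relation $\gamma(r)$ involves an abstract configuration of duration at least $2^{2^m}$.*

*Conversely, in every positive instance whose concrete automaton is bounded, Abs can win with durations at most doubly exponential in the size of the instance.*

## 7 Conclusion

Asynchronous simulation is decidable for the timed automata considered here, and its complexity is governed by who may set a distant deadline. If neither system may, it costs as much as ordinary timed simulation. If one may, it costs one exponentially long guess. If both may, the guesses alternate, and diagonal constraints separate $\mathsf P^{\mathsf{NEXP}}$-completeness from $\mathsf{EXP}^{\mathsf{NP}}$-completeness.

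Our lower bounds use an unbounded number of clocks and a many-to-many relation $\rho$. We have not determined the complexity for a fixed number of clocks, or for the bisimulations of [4].

## A Proofs for Section 3 (The simulation problem for timed automata)

*Proof of Lemma 1.* Let $r$ be a simulation within $\rho$. Abs keeps the current pair $\langle c,\bar c\rangle$ in $\gamma(r)$, starting from (3).

- If $\mathsf e(c)=\mathsf e(\bar c)$, Abs answers $c'$ by the $\bar c'$ of (2).
- If $\mathsf e(c)<\mathsf e(\bar c)$ and Con plays $c'$, the overlap of $c'$ and $\bar c$ lies in the interval of (2). Hence $\langle c',\bar c\rangle\in\gamma(r)$.
- If $\mathsf e(\bar c)<\mathsf e(c)$, Abs applies (2) to any successor of $c$ and plays the resulting $\bar c'$. The overlap of $c$ and $\bar c'$ lies in the interval of (2).

Conversely, suppose Abs wins. Call an overlapping pair *good* if its locations are in $\rho$ and Abs wins the game continued from it. Let $r(t)$ contain $\langle c(t),\bar c(t)\rangle$ for every good pair whose overlap contains $t$. Goodness depends only on the two locations, end times, and final valuations. These are determined by $t$, $c(t)$, and $\bar c(t)$. So $\gamma(r)$ is exactly the set of good pairs, and (3) holds.

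Given a good pair and $c'$, we find $\bar c'$ making all overlapping pairs in $\{c,c'\}\times\{\bar c,\bar c'\}$ good. This implies (2).

- If $\mathsf e(c)=\mathsf e(\bar c)$, take the winning answer to $c'$.
- If $\mathsf e(c)<\mathsf e(\bar c)$, then $\langle c',\bar c\rangle$ is good. Take a winning move from this pair if $\mathsf e(\bar c)<\mathsf e(c')$, and any successor otherwise.
- If $\mathsf e(\bar c)<\mathsf e(c)$, take a winning move $\bar c'$. If it overlaps $c'$, then $c'$ is a legal next move of Con, so $\langle c',\bar c'\rangle$ is good. □

*Proof of Theorem 1.* The upper bounds in the table are Lemmas 8 and 9. If a configuration has duration greater than $M$, every duration greater than $M$ is admissible in its place. For a concrete configuration this contradicts well-nesting, since an abstract trajectory has finite intervals covering all times. So well-nesting implies that the concrete automaton is bounded.

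For the lower bounds, let Abs be the first writer. By Lemmas 1, 3, and 4, a simulation exists if and only if $\beta^*(J)=1$. Lemma 2 gives $\mathsf{EXP}^{\mathsf{NP}}$-hardness. It also gives $\mathsf P^{\mathsf{NEXP}}$-hardness with polynomial $J$, and then no diagonal constraint is used.

When $J=0$ there is a single round, so the reader never sleeps and its automaton is bounded. This gives $\mathsf{NEXP}$-hardness when Abs writes, and $\mathsf{coNEXP}$-hardness when Con writes. Lemma 5 gives the first row.

Finally, let $\mathbb T=\mathbb N$ and $J=0$, with Abs writing. Split the concrete *pre* into two unit locations of that colour. Replace the concrete *align* by a chain of between $1$ and $\Lambda$ unit locations. The proof of Lemma 4 still applies, with "enters *pre*" referring to the first of the two locations. All concrete intervals now have the form $[i,i+1[$ and all abstract ones have integer ends. The automata are therefore well-nested. □

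## B Proofs for Section 4 (Lower bounds)

*Proof of Lemma 2.* We may assume that the oracle machine obeys its time bound and asks exactly $J$ queries, whatever the answers. Consider a nondeterministic exponential-time machine that guesses bits $b_0,\dots,b_J$ and simulates it with the answers $b_0,\dots,b_{J-1}$. For each $i<J$ with $b_i=1$, it guesses and checks a certificate for query $i$. If $b_J=1$, it also requires the simulation to accept.

The sequence of true answers followed by the true outcome passes these checks. Any other sequence that passes has a $0$ at its first difference from the true one. So the true sequence is the lexicographically greatest that passes.

Let $\varphi$ be the Cook–Levin formula of this machine, with variables numbered so that $\xi_i$ is $b_i$ for $i\leqslant J$. Its clauses are recognized by a circuit computable in polynomial time [13, Section 20.1]. Then $\beta^*$ begins with the true sequence.

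For $\mathsf P^{\mathsf{NEXP}}$ the same construction has polynomially many queries, with certificates of exponential length. For $\mathsf{NEXP}$, take $J=0$ and require a certificate for the input when $b_0=1$. □

*Proof of Lemma 3.* By induction on $j$. If $\beta^*(j)=1$, the writer chooses $\beta^*$. Every challenge then has $h<j$ and $\beta^*(h)=0$. The reader becomes the writer at $h$ and loses.

Let $\beta^*(j)=0$. If $\beta$ falsifies $\xi_j$ or a clause of $\varphi$, the reader wins at once. Otherwise let $h$ be the first index at which $\beta$ and $\beta^*$ differ, so that $h\leqslant j$. By maximality, $\beta(h)=0$ and $\beta^*(h)=1$, whence $h<j$. The reader challenges with $\xi_h$ and wins as the writer at $h$. □

*Proof of Lemma 4.* Suppose both automata start a round at time $t_0$, with the same $j$ and opposite roles. We show that the round implements one round of the duel. The lemma follows by induction on $j$.

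The writer chooses $D$ at time $t_0$. The reader's first guess comes later, so it knows $D$. Put

$$t_1=t_0+D,\qquad n=\lfloor(D-1)/\Lambda\rfloor\geqslant K.$$

The writer can make $\beta_n$ any assignment. To enter *pre* at $t_1$ in this round, the reader must leave the counter after exactly $n$ steps and align for $D-n\Lambda$. It can do so with index $h$ if and only if some $\langle h,\kappa\rangle$ is a challenge to $\beta_n$.

In step 5 Con moves first at each tie. If both automata entered *pre* together, Abs can therefore copy the displayed bits, and loses if it does not.

*Con is the writer.* Abs violates $\rho$ if it enters *pre* before $t_1$, or is still counting or aligning at $t_1$. So Abs loses if there is no challenge. Otherwise it must commit to a challenge and enter *pre* at $t_1$. If Con then displays a different $h$, Abs reaches *top*. If Con displays the same $h$, step 6 gives the outcome prescribed by the duel.

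*Abs is the writer.* No violation occurs before $t_1$. When Abs moves at $t_1$, it knows the concrete configuration $c$ containing $t_1$. There are three cases.

1. Con enters *pre* at $t_1$ in the same round, and so has made a challenge. It is in *mark* on $[t_1+2,t_1+3[$. This interval meets $[t_1+s,t_1+s+1[$ for every $s\in\,]1,3[$, so accusing loses. Abs must enter *pre*, and steps 5 and 6 give the outcome prescribed by the duel.

2. Con enters *pre* at $t_1$ in a later round. Its $j$ has strictly decreased, by step 6. Abs enters *pre*, finds a differing bit of $j$ in step 5, and reaches *top*.

3. Con does not enter *pre* at $t_1$. Let $z=\mathsf e(c)-t_1>0$. Abs accuses for the duration $s=1+z$ if $z<2$, and $s=2$ otherwise. We check that Con is not in *mark* during $I=[t_1+s,t_1+s+1[$. If $c$ is in *pre*, then $z<2$ and $I$ is the unit interval just after the coming *mark*. If $c$ is not in *pre*, every *mark* ends by $t_1+1$ or begins no earlier than $t_1+z+2$, and $I$ lies between these times. So Abs reaches *top*.

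Thus Con loses unless it makes a challenge, and it can make any challenge. In either role, a new round starts simultaneously in both automata with $j=h$. □

*Proof of Lemma 5.* Alternating polynomial space equals $\mathsf{EXP}$ [3]. Take such a machine with binary branching that halts on every branch. Both automata run it in scratch bits, spending the same fixed time on each move.

For each move, Abs guesses a bit. Con then guesses a bit and displays it, and Abs copies it as in step 5. If the machine state is existential and the two guesses differ, Abs goes to *top*. Otherwise both follow the displayed branch. On halting, Con goes to *idle*, and Abs goes to *top* on acceptance and to *bot* on rejection.

Thus Abs controls the existential choices and Con the universal ones. Abs wins exactly when the machine accepts. □

## C Proofs for Section 5 (Upper bounds)

*Proof of Lemma 6.* Let $\theta$ witness an equivalence. Match an edge and a duration $d$ by the same edge and $\theta(d)$. The nodes remain equivalent after the resets, because $\theta(0)=0$ and a diagonal constraint involving a reset clock becomes a constraint on one clock.

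The map $\theta$ preserves order and commutes with integer translations. So $d$ compares with $1$, $z$, and $k-v(x)$, for $v(x)\leqslant M$, as $\theta(d)$ compares with $1$, $z_2$, and $k-v_2(x)$. Clocks above $M$ remain above $M$, and delays do not change differences of clocks. Hence $\theta(d)$ is admissible and gives a move of the same kind. With $t=\min(d,z)$, the retiming $s\mapsto\theta(t+s)-\theta(t)$ witnesses the equivalence of the results. Retimings fix integers, so the argument also covers $\mathbb T=\mathbb N$.

(a) In a stay, $q'$ and $k=\lceil d-(z-n)\rceil\geqslant1$ depend on $z$ only through its fractional part. If $k\geqslant M+2$, then $d>M$ and all clocks exceed $M$ after the delay. Changing $d$ by an integer, while keeping $k\geqslant M+2$, changes neither admissibility nor $q'$.

(b) Moves to $\bot$ do not depend on the positive value of $z$. In the other moves $d\geqslant z>M$. Shift $d$ and $z$ by the same integer, keeping $z\geqslant M+1$. This preserves admissibility, $d-z$, and the class of the resulting valuation.

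(c) Here $d>M$, so every duration $z+z'''$ is admissible too. □

*Proof of Lemma 7.* By Lemma 6 the game can be played on classes. During a sequence of stays one player makes all the choices, and the sequence is finite because $n$ decreases. We may therefore merge these choices into a single choice of an exit. By (c), the preceding choice of a deadline is a choice of an option. The result is a safety game on $V$ whose predecessor operator for Abs is $F$. Its winning set is $W$.

Let $B$ be the adjacency matrix of the following graph on $Q$, $V$, and auxiliary vertices.

- For each $q\xrightarrow{k}q'$ with $k\leqslant M+2$, add a fresh path of length $k$ from $q$ to $q'$. If $k=M+2$, put a loop on an interior vertex.
- For each $n'\in[M+1,2M+2]$ and each move from $\langle q',n'\rangle$ to $s\in V$, add a fresh path of length $n'$ from $q'$ to $s$. If $n'=2M+2$, put a loop on an interior vertex.

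For $n'\geqslant2M+2$, a stay into a small class has $k\geqslant M+2$. By (a) and (b), the moves from $\langle q',n'\rangle$ into $V$ are then independent of $n'$. So walks of length $n$ from $q$ to $s$ correspond to stays from $\langle q,n\rangle$ through large classes, followed by a move to $s$. This is (8).

All the moves needed have $d=O(M)$ up to equivalence. They can be enumerated from representatives of the classes in exponential time. We add isolated vertices if needed to make $N>M$. □

*Proof of Lemma 8.* There are $2^{N^2}$ Boolean matrices of dimension $N$, and $B^n$ determines $B^{n+1}$. Hence, for each $n_0\leqslant N^2$, every value of $B^n$ with $n\geqslant n_0$ occurs for some

$$n_0\leqslant n\leqslant N^2+2^{N^2}.\tag{9}$$

Such an option has $O(N^2)$ bits. Repeated squaring computes its exits in time polynomial in $N$. So, given $B$ and $U$, membership of an Abs-gate in $F(U)$ is in $\mathsf{NP}$, and so is nonmembership of a Con-gate. Iterating $F$ at most $|V|$ times from $V$ gives the $\mathsf{EXP}^{\mathsf{NP}}$ bound.

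A bounded automaton has durations at most $M$. So no gate of its player is reachable from the initial class.

If the concrete automaton is bounded, guess a set $U$ containing the initial class and no Con-gate. Guess an option for each Abs-gate in $U$, and check that $U\subseteq F(U)$. If Abs wins, the reachable part of $W$ is such a set.

If the abstract automaton is bounded, a win of Con has a dual certificate. It is a list of distinct vertices that starts with $\bot$, contains the initial class, and contains no Abs-gate. Each entry is shown to be losing from earlier entries, using a guessed option in the case of a Con-gate.

If both are bounded, the reachable game has no gate and is solved directly. □

*Proof of Lemma 9.* When Abs moves to a gate, set all abstract clocks to $M+1$. This does not affect the game, since those clocks are not read before the deadline, when they would exceed $M$ anyway. An Abs-gate is now a pair $\langle a,\bar\ell\rangle$, where $a$ is a region of the concrete automaton, including its location.

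Write $a\to a'$ if an edge followed by an admissible duration leads from $a$ to $a'$. Let $R(a)$ be the set of regions reachable from $a$, including $a$. Call an option *long* if $n\geqslant N^2$, and *short* otherwise. Let $X$ be the set of Abs-gates having a long option with all its exits in $W$. Put $X(a)=\{\bar\ell\mid\langle a,\bar\ell\rangle\in X\}$.

*Step 1: if $a\to a'$, then $X(a)\subseteq X(a')$.* The powers of a Boolean matrix of dimension $N$ are periodic from the exponent $(N-1)^2+1$ on [15]. So $\bar\ell\in X(a)$ gives winning options $\langle q,n\rangle$ with fixed $q$ and arbitrarily large $n$. Fix a move of Con to $a'$, of duration $d$, and take $n>d+N^2+1$. This move is a stay from a node that is winning for Abs. Its result is therefore a winning long option of $\langle a',\bar\ell\rangle$.

*Step 2: a test for subsets of $X$.* For a set $Y$ of Abs-gates, modify the game on $V$ as follows. Abs wins outright at gates in $Y$, and has only the short options at the other Abs-gates. Let $W_Y$ be the winning set of this game. Let $\Phi(Y)$ be the set of Abs-gates having a long option with all its exits in $W_Y$.

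If $Y\subseteq\Phi(Y)$, Abs can remain in $W_Y$ forever in the original game, by using those long options at the gates of $Y$. So $W_Y\subseteq W$, and

$$Y\subseteq\Phi(Y)\implies Y\subseteq X.\tag{10}$$

Also $W\subseteq W_X$, because every Abs-gate in $W\setminus X$ has a winning short option. Hence $X\subseteq\Phi(X)$ and $W_X=W$.

A play from $\langle a,\bar\ell\rangle$ meets only Abs-gates whose region is in $R(a)$. So whether $\langle a,\bar\ell\rangle\in\Phi(Y)$ depends only on the part of $Y$ with regions in $R(a)$.

The set $\Phi(Y)$ can be computed with two rounds of parallel $\mathsf{NP}$ queries. Nonmembership in $W_Y$ is certified by a list of losing vertices, as in Lemma 8. Abs-gates may now occur in the list, since their short options are polynomially many in $N$ and can all be checked. Once $W_Y$ is known, membership in $\Phi(Y)$ is certified by an option satisfying (9).

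*Step 3: computing $X$.* Let $\bar L$ be the set of abstract locations, and let

$$X_k=\{\langle a,\bar\ell\rangle\in X\mid|X(a)|\geqslant k\}.$$

Then $X_{|\bar L|+1}=\emptyset$ and $X_1=X$. Suppose $X_{k+1}$ is known. For every region $a$ and every $S\subseteq\bar L$ of size $k$, test in parallel whether

$$Y_{a,S}\triangleq X_{k+1}\cup(R(a)\times S)$$

satisfies $Y_{a,S}\subseteq\Phi(Y_{a,S})$. We claim that $X_k$ is the union of $X_{k+1}$ and the sets that pass.

A set that passes is contained in $X$ by (10), and hence in $X_k$. Conversely, let $X(a)=S$ have size $k$. By step 1, each $a'\in R(a)$ has $X(a')=S$ or $|X(a')|>k$. So $Y_{a,S}$ is exactly the part of $X$ with regions in

$$R(a)\cup\{a'\mid|X(a')|>k\}.$$

This set of regions is closed under $\to$, again by step 1. Since $X\subseteq\Phi(X)$ and $\Phi$ depends only on reachable regions, $Y_{a,S}$ passes. This proves the claim.

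One further round computes $W_X=W$. In all we use $2|\bar L|+1$ rounds, each with exponentially many $\mathsf{NP}$ queries of exponential length.

*Step 4: counting the answers.* We finish with the census argument of Hemachandra [6]. Let $m_i$ be the number of positive answers in round $i$. It has polynomially many bits.

Given $m_1,\dots,m_{i-1}$, a nondeterministic exponential-time machine can reconstruct the earlier rounds. In round $j$ it guesses $m_j$ distinct queries with certificates, and treats the others as negative. Every branch on which the certificates are valid has the correct answers. The machine can then certify that $m_i\geqslant m$, for a given $m$.

A polynomial-time machine with this $\mathsf{NEXP}$ oracle finds each $m_i$ by binary search. A last query asks whether the reconstructed computation accepts. □

## D Proofs for Section 6 (Limits of well-nesting, discretization, and proof rules)

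*Proof of Corollary 1.* (a) The transformation would reduce a $\mathsf{coNEXP}$-hard problem to a problem in $\mathsf{NEXP}$.

(b) Simulation between explicit finite systems is decidable in polynomial time. So the algorithm would put a $\mathsf{NEXP}$-hard problem in $\mathsf{EXP}$.

(c) Guessing a proof would put an $\mathsf{EXP}^{\mathsf{NP}}$-hard problem in $\mathsf{NEXP}$. For well-nested instances, the sets $U$ of Lemma 8, with their options, serve as proofs. □

*Proof of Theorem 2.* Let $\varphi$ consist of all the unit clauses $\xi_0,\dots,\xi_{2^m-1}$, and let $J=0$. Take the well-nested automata from the proof of Theorem 1, with Abs writing. Since $\beta^*(0)=1$, a simulation exists.

By the proof of Lemma 1, every simulation $r$ within $\rho$ yields a winning strategy that stays in $\gamma(r)$. By the proof of Lemma 4, this strategy must choose $D$ so that $\beta_n$ satisfies $\varphi$. Then $n$ is a positive multiple of $2^m$ distinct primes, so $D>n\geqslant2^{2^m}$.

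Conversely, if the concrete automaton is bounded, Abs moves only at nodes with $z\leqslant M$. At gates it needs only options satisfying (9). Its durations are therefore at most $M+N^2+2^{N^2}+1$, and $N$ is exponential in the size of the instance. □
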